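# Preconditioned SAM Can Need Exponentially Fewer Samples Than SAM: Long-Run Risk in Log-Scale Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Adam, preconditioned sharpness-aware minimization (PSAM) has been observed to outperform SAM, often at a much larger perturbation radius. We prove that its advantage can be exponential in sample size. The setting is noisy $s$-sparse regression with $n$ random sign features, $N\le n$ samples, and weights stored on a logarithmic (sinh) scale. Both methods use Adam with batch size one, small decaying steps, a small stability constant, $\beta_2$ near one, and a second moment initialized from unperturbed gradients. All results concern the long run.

At a radius of order $\sqrt{n\log n/N}$, PSAM attains the risk $O(s\log n/N)$: in time average if $N\gtrsim s\log n$, and for the last iterate if $N\gtrsim(s\log n)^3$. For $n\ge N^2$ polynomial in $N$ and $s\le\sqrt N$, a radius of this order is necessary. In contrast, on targets with $s\gtrsim\log n$ entries of equal size and with $\log n\lesssim N\lesssim n/\log n$, SAM's iterates are infinitely often almost as poor as the zero predictor, at every positive radius.

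## 1 Introduction

Sharpness-aware minimization (SAM) (Foret et al., 2021) evaluates the gradient after an ascent step of length $\rho$. Preconditioned SAM (PSAM) (Singh et al., 2025) first passes the ascent direction through the preconditioner $D$ of the base optimizer:

$$\epsilon^{\rm SAM}=\rho\frac{g}{\|g\|_2},\qquad \epsilon^{\rm PSAM}=\rho\frac{D^{-1}g}{\|D^{-1}g\|_2}.\tag{1}$$

Anonymous (2027) report that warm-started PSAM beats warm-started SAM in language modeling, at radii up to 25 times larger. They prove stationarity and fixed-metric PAC-Bayes bounds parallel to those for SAM. They also prove a one-step descent property that suggests why PSAM survives large radii.

These results do not show that a large radius improves the predictor, or that tuning SAM could not give the same improvement. Can PSAM at a large radius learn something that SAM learns at no radius?

We show that it can, in a model where the perturbed gradient has a closed form at every radius. Adam's second moment spreads the PSAM perturbation evenly over the coordinates, and this acts like an $\ell_1$ penalty. The SAM perturbation concentrates on the largest weights and erases the signal.

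Our contributions, all for the model and optimizer regime of Section 3, are the following.

- We prove that PSAM reaches the rate $s\log n/N$ at $\rho\asymp\sqrt{n\log n/N}$, from any initial weights. The analysis includes momentum, the lagged preconditioner, and the feedback of the perturbed gradient into the second moment (Theorem 5.1).
- We prove that this order of radius is necessary when $n\ge N^2$ is polynomial in $N$ and $s\le\sqrt N$. A constant factor below it, the limiting upper risk is at least $N^{-\varepsilon}$ (Theorem 5.2).
- We prove that on suitable sparse targets, SAM fails to settle near the target at every $\rho>0$, for sample sizes up to order $n/\log n$. Polylogarithmically many samples suffice for PSAM on the same targets (Theorem 5.3 and Corollary 5.4).

## 2 Related Work

**Generalization of SAM.** Wen et al. (2023) identify the sharpness that SAM reduces at small radii. Andriushchenko & Flammarion (2022) show that single-sample SAM strengthens the sparsity bias of two-layer diagonal networks, and Moon et al. (2026) study the effect of depth. Chen et al. (2023) separate SAM from SGD in a convolutional model. The base optimizer in these analyses is not adaptive.

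**Preconditioning.** Zhang et al. (2025) give convergence guarantees for preconditioned perturbations, and Dufort-Labbé et al. (2026) study their behavior near sharp minima. Closest in spirit is Li et al. (2025). They show that Adam with label noise reduces $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ instead of the Hessian trace $\operatorname{tr}H$, and they observe better sparse recovery in experiments. A similar square root drives our result. We know of no earlier sample-complexity separation between the two rules in (1).

**Adversarial training and multiplicative updates.** Ribeiro et al. (2023) relate $\ell_\infty$ adversarial training of linear models to the square-root Lasso and show that it interpolates at small radii. Xie & Huo (2024) prove the rate $s\log n/N$ for its exact minimizer. Our upper bound adapts this kind of argument to a stochastic adaptive algorithm that does not exactly minimize that objective. Theorem 5.2 is inspired by the slow rate of minimum-$\ell_1$ interpolation (Wang et al., 2022). Our potential is the hypentropy divergence (Ghai et al., 2020; Woodworth et al., 2020). Jacobs et al. (2026) connect sign-type descent on deep diagonal networks with mirror flows.

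## 3 Preliminaries

**Data.** The rows $a_1,\dots,a_N$ of $A$ are independent and uniform on $\{\pm1\}^n$, with $N\le n$. The labels are $y_i=\langle a_i,\theta^\star\rangle+\xi_i$, with independent standard Gaussian noise. The target has support $S$ of size $s\ge1$, and $\|\theta^\star\|_2\le1$.

**Model.** With $\alpha=n^{-2}$, define coordinatewise

$$\theta(x)=\alpha\sinh x,\qquad \psi(x)=\alpha\cosh x,\qquad x\in\mathbb R^n.$$

This is the limit as $k\to\infty$ of the weight-tied, depth-$k$ diagonal network $\frac\alpha2[(1+x/k)^k-(1-x/k)^k]$. The residuals are $r_i=\langle a_i,\theta\rangle-y_i$ and the losses are $\ell_i=r_i^2/2$. The excess mean squared error is

$$\mathcal R(x)=\|\theta(x)-\theta^\star\|_2^2 .$$

**Optimizer.** At step $t\ge0$, draw $i_t$ uniformly and independently. Form $\epsilon_t$ by (1), with $g=\nabla\ell_{i_t}(x_t)$ and $D=D_{t-1}$. If the residual is zero, use the direction given by a positive residual. With $g_t^+=\nabla\ell_{i_t}(x_t+\epsilon_t)$, set

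$$\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t^+, & v_t&=\beta_2v_{t-1}+(1-\beta_2)(g_t^+)^2,\\
D_t&=\operatorname{Diag}(\sqrt{v_t}+c), & x_{t+1}&=x_t-\eta_tD_t^{-1}m_t .
\end{aligned}$$

Here $\beta_1,\beta_2\in[0,1)$ and $c\ge0$. This is the update in Appendix A.2 of Anonymous (2027), without weight decay or bias correction.

**Assumption 3.1 (Step sizes).** *The $\eta_t$ are deterministic and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.*

**Assumption 3.2 (Calibrated start).** *The vectors $x_0$ and $m_{-1}$ are arbitrary. For some scalar $V_{-1}>0$ and all $j$, we have $V_{-1}\le v_{-1,j}/\psi_j(x_0)^2\le2V_{-1}$.*

Both assumptions hold throughout. Section 6 relates the second to warm starts.

**Slow runs.** Put

$$\omega=\max\{1-\beta_2,\ c,\ \eta_0/(1-\beta_2)\}.$$

A statement holds *for slow runs* if it holds almost surely whenever $\omega\le\omega_0$. The threshold $\omega_0>0$ may depend on the problem instance, $\rho$, $\beta_1$ and the initial state. A problem-dependent threshold on $\beta_2$ also appears in the convergence theory of plain Adam (Zhang et al., 2022).

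**Notation.** Constants $K$, and those in $O(\omega)$, may depend on the same quantities as $\omega_0$, but not on $\omega$ or $t$. A bar denotes an average over $i\le N$, and $\|u\|_N^2=\overline{u^2}$. We set $\operatorname{sgn}0=1$ and

$$\delta=\frac{\rho}{\sqrt n},\qquad h=\|\psi\|_1,\qquad \operatorname{Av}Z_t=\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_tZ_t}{\sum_{t<T}\eta_t}.$$

## 4 SAM and PSAM on a Logarithmic Scale

### 4.1 The perturbation

Let $\sigma_i=\operatorname{sgn}r_i$ and $b_{ij}=\sigma_ia_{ij}$. Since $\nabla\ell_i=r_i\,a_i\odot\psi$, the perturbation for sample $i$ has entries $b_{ij}d_j$, where

$$d=\rho\frac{\psi}{\|\psi\|_2}\quad\text{(SAM)},\qquad d=\rho\frac{D^{-1}\psi}{\|D^{-1}\psi\|_2}\quad\text{(PSAM)}.$$

The vector $d$ does not depend on $i$. Define

$$R=\sum_j\psi_j\sinh d_j,\qquad \gamma_j=\theta_j(\cosh d_j-1),\qquad \tau_j=\tanh x_j\tanh d_j,\qquad R_0=R-\|\gamma\|_1 .$$

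**Proposition 4.1 (Exact perturbed gradient).** *The perturbed residual of sample $i$ is*

$$r_i^+=r_i+\sigma_iR+\langle a_i,\gamma\rangle=\sigma_iw_i,\tag{2}$$

*where $|r_i|+R_0\le w_i\le|r_i|+e^\rho R_0$ and $R_0\ge\sum_j\psi_j(1-e^{-d_j})$. The perturbed gradient is*

$$g_j^+=w_i\,\psi_j\cosh d_j\,(b_{ij}+\tau_j).\tag{3}$$

*Proof.* The addition formulas for $\sinh$ and $\cosh$ give (2) and (3), with $w_i=|r_i|+R+\sum_jb_{ij}\gamma_j$. Since $|\theta_j|\le\psi_j$, we have $R_0\ge\sum_j\psi_j(1-e^{-d_j})$ and $R+\|\gamma\|_1\le\sum_j\psi_j(e^{d_j}-1)\le e^\rho R_0$. □

When $r_i\neq0$, the vectors $g$ and $g^+$ agree in sign in every coordinate. Every radius is therefore admissible, in the sense of Anonymous (2027), for both methods. One-step descent cannot distinguish them here.

For intuition, suppose the $d_j$ are small, so that $w_i\approx|r_i|+\langle d,\psi\rangle$. The added term is about $\rho\|\theta\|_2$ for SAM. For PSAM with $D\propto\operatorname{Diag}\psi$, it is about $\delta\|\theta\|_1$. The proofs use the exact formulas.

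### 4.2 The update

Define

$$e_j=\overline{wb_j}/\bar w\in[-1,1],\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)w_{i_t}^2,\qquad k_t=\bar w/\sqrt{V_{t-1}},$$

with $w$ and $b$ evaluated at step $t$. A *test function* is a $C^2$ function on $\mathbb R^n$ with bounded gradient and Hessian.

**Proposition 4.2 (Averaged Adam update).** *Consider SAM with any $\rho>0$, or PSAM with $0<\delta\le1/100$. For slow runs, $1/K\le k_t\le K$, and there are vectors $z_t$ that satisfy, for all large $t$,*

$$|z_j-1|\le3\delta\ \text{ and }\ |d_j/\delta-1|\le5\delta\quad\text{(PSAM)},\qquad\quad|1/z_j-1|\le|\tau_j|\quad\text{(SAM)}.\tag{4}$$

*Put $F_t=z_t\odot(e_t+\tau_t)$. For each test function $\Phi$, uniformly in $T'\ge T$ as $T\to\infty$,*

$$\Phi(x_{T'})-\Phi(x_T)\le-\sum_{T\le t<T'}\eta_t\big(k_t\langle\nabla\Phi(x_t),F_t\rangle-K_\Phi\,\omega\big)+o(1).\tag{5}$$

The proof is in Appendix A.1.

## 5 Generalization

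### 5.1 PSAM at large radii

**Theorem 5.1 (Optimal rate).** *There is an absolute constant $C$ such that the following holds with probability at least $1-1/n$ over the data. Let*

$$C\sqrt{n\log n/N}\le\rho\le C^{-1}\sqrt{n/s}.$$

*(a) Slow runs of PSAM satisfy $\big(\operatorname{Av}\sqrt{\mathcal R(x_t)}\big)^2\le Cs\rho^2/n$.*

*(b) If also $\rho\le\sqrt n/(Cs^{3/2}\log n)$, they satisfy*

$$\limsup_t\mathcal R(x_t)\le\frac{Cs\rho^2}{n},\qquad\limsup_t\|\theta(x_t)-\theta^\star\|_\infty\le\frac{C\rho}{\sqrt n},\qquad\limsup_t\max_{j\notin S}|\theta_j(x_t)|\le\frac2{n^2}.$$

The proof is in Appendix B.2. At the smallest permitted radius, the risk is $O(s\log n/N)$. This is the minimax order for $s\le\sqrt n$ (Raskutti et al., 2011), and the radius does not depend on $s$. Part (a) then needs $N\gtrsim s\log n$, and part (b) needs $N\gtrsim(s\log n)^3$.

### 5.2 PSAM at smaller radii

The next result shows that the lower end of this range has the right order.

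**Theorem 5.2 (Large radii are necessary).** *Fix $\varepsilon>0$ and $p\ge2$. There is $C=C(\varepsilon,p)$ with the following property. Suppose $N^2\le n\le N^p$ and $s\le\sqrt N$. With probability tending to one as $N\to\infty$, for every $0<\rho\le C^{-1}\sqrt{n\log n/N}$, slow runs of PSAM satisfy*

$$\limsup_t\mathcal R(x_t)\ge N^{-\varepsilon}.$$

The proof is in Appendix B.3. For polylogarithmic $s$, changing $\rho$ by a constant factor thus moves the risk from nearly $1/N$ to at least $N^{-\varepsilon}$.

### 5.3 SAM at every radius

For the following targets, the zero predictor has risk $1$.

**Theorem 5.3 (Failure under mismatched geometry).** *Fix $\varepsilon\in(0,1)$. There is $C=C(\varepsilon)$ with the following property. Suppose the nonzero entries of $\theta^\star$ are $\pm1/\sqrt s$, and*

$$s\ge C\log n,\qquad C\log n\le N\le n/(C\log n).$$

*With probability at least $1-1/n$, for every $\rho>0$, slow runs of SAM satisfy*

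*(a) $\limsup_t\mathcal R(x_t)\ge1-\varepsilon$;*

*(b) $\operatorname{Av}\mathbf 1\{\mathcal R(x_t)\le1-\varepsilon\}\le Ce^{5\rho}\sqrt{N/n}$.*

The proof is in Appendix B.4. The theorem applies even if training starts at the true weights. For $\rho\le\frac1{20}\log(n/N)$, part (b) shows that SAM fails at all but a fraction $C(N/n)^{1/4}$ of the time.

Combining Theorems 5.1(b) and 5.3(a) gives the separation.

**Corollary 5.4 (Exponential separation).** *Take the targets of Theorem 5.3 with $\varepsilon=0.01$ and $s=\lceil C\log n\rceil$. Let $n$ be large and $\log^7n\le N\le n/(C\log n)$. With probability at least $1-2/n$, slow runs have $\limsup_t\mathcal R(x_t)=O(\log^2n/N)$ for PSAM at a radius of order $\sqrt{n\log n/N}$, and $\limsup_t\mathcal R(x_t)\ge0.99$ for SAM at every positive radius.*

## 6 The Warm Start

Every unperturbed gradient satisfies $g^2=r_i^2\psi^2$, and $\log\cosh$ is 1-Lipschitz. Since $e^{2/3}<2$, Assumption 3.2 holds for any nonzero average of squared unperturbed gradients taken within $\ell_\infty$-distance $1/6$ of $x_0$. A short warm start with plain Adam supplies such an average.

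Perturbed gradients carry extra coordinate-dependent factors, between $e^{-d_j}$ and $e^{d_j}$, which feed back into the next PSAM perturbation. Appendix A.1 shows that after a calibrated start, this feedback keeps every $d_j$ in $[\delta/2,2\delta]$ forever. We do not claim that a cold start fails.

## 7 Conclusion

In this model, the choice between the two perturbations in (1) decides whether Adam settles at a good predictor with polylogarithmically many samples or fails to do so with nearly linearly many. In the polynomial regime of Theorem 5.2, PSAM's optimal rate also requires a large radius.

The results cover one model at batch size one. They are asymptotic in time, and $\omega_0$ is not explicit. They make no comparison with early stopping or weight decay. For SAM radii beyond order $\log(n/N)$, we prove failure infinitely often and not at most times. Finite depth and larger batches remain open.

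## References

M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

Anonymous. Preconditioned sharpness-aware minimization can exploit large perturbation radii. Submitted to *ICLR*, 2027.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, and Q. Gu. Why does sharpness-aware minimization generalize better than SGD? *NeurIPS*, 2023.

S. Dufort-Labbé, M. Hamidi, R. Pascanu, I. Mitliagkas, D. Scieur, and A. Baratin. Navigating potholes with geometry-aware sharpness minimization. arXiv:2605.16134, 2026.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

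T. Jacobs, C. Zhou, and R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.

X. Li, H. Wen, and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. *NeurIPS*, 2025.

C. Moon, D. Si, and C. Yun. Minor first, major last: A depth-induced implicit bias of sharpness-aware minimization. *ICLR*, 2026.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

A. H. Ribeiro, D. Zachariah, F. Bach, and T. B. Schön. Regularization properties of adversarially-trained linear regression. *NeurIPS*, 2023.

S. P. Singh, H. Mobahi, A. Agarwala, and Y. Dauphin. Avoiding spurious sharpness minimization broadens applicability of SAM. *ICML*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

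G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Y. Xie and X. Huo. High-dimensional (group) adversarial training in linear regression. arXiv:2405.13940, 2024.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Y. Zhang, B. Li, and G. B. Giannakis. Preconditioned sharpness-aware minimization: Unifying analysis and a novel learning algorithm. *ICASSP*, 2025.

## A Details for Section 4

### A.1 Proof of Proposition 4.2

**Step 1: bounded steps and calibration.** Let $\Gamma_j=h\psi_j\ge n\alpha^2$. Its logarithm is 2-Lipschitz for $\|\cdot\|_\infty$. By (3),

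$$|g_j^+|=w_i\psi_jq_j,\qquad q_j=\cosh d_j\,(1+b_{ij}\tau_j)\in[e^{-d_j},e^{d_j}].$$

We always have $w_i\le Kh$. If the coordinate with the largest $\psi_j$ has $d_j\ge\delta/2$, then also $w_i\ge R_0\ge h/K$. This condition always holds for SAM. Under it,

$$K_1^{-1}\Gamma_j\le|g_j^+|\le K_1\Gamma_j .$$

Enlarge $K_1$ so that, at $x_0$, both bounds hold for $\sqrt{v_{-1,j}}$ and the upper bound holds for $|m_{-1,j}|$.

We show by induction that $\|D_t^{-1}m_t\|_\infty\le4K_1^2$ and, for PSAM, that $d_t\in[\delta/2,2\delta]^n$. Suppose this holds before step $t$. Over a lag of $l$ steps, $h$ and $\psi_j$ then change by a factor of at most $e^{K\eta_0l}$. Since $\eta_0\le\omega(1-\beta_2)$,

$$\sum_{l\ge1}(1-\beta)\beta^{l-1}(e^{K\eta_0l}-1)=O(\omega)\qquad\text{for }\beta\in\{\beta_1,\beta_2\}.\tag{6}$$

Expand $v_{t-1}$ and $V_{t-1}$ as geometric sums, treating the initial values as an infinite past spent at $x_0$. By (6), $V_{t-1}/h(x_t)^2\in[1/K,K]$. Also by (6), each past value of $\psi_j$ can be replaced by $\psi_j(x_t)$ at a total relative cost of $O(\omega)$. The constant $c$ has the same relative cost. Hence

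$$D_{t-1,j}=(1+O(\omega))\,\psi_j(x_t)\sqrt{V_{t-1}Q_j}.\tag{7}$$

Here $Q_j$ is a convex combination of the past values of $q_j^2$ and of one number in $[1,2]$. The weight at lag $l$ is at most $K(1-\beta_2)\beta_2^{l-1}e^{K\eta_0l}$. The weight of the initial number is at most $K\beta_2^te^{K\eta_0t}$, which tends to zero.

For PSAM, $\sqrt{Q_j}\in[e^{-2\delta},\sqrt2]$. By (7), any two entries of $d_t$ have ratio at most $2$. Their root mean square is $\delta$, so $d_t\in[\delta/2,2\delta]^n$.

For both methods, (6) now gives $|m_{t,j}|\le2K_1\Gamma_j(x_t)$ and $\sqrt{v_{t,j}}\ge\Gamma_j(x_t)/(2K_1)$. This closes the induction and shows that $k_t\in[1/K,K]$.

**Step 2: the conditional mean.** The matrix $D_{t-1}$ is known before $i_t$ is drawn. With $z_j=\cosh d_j/\sqrt{Q_j}$, equations (3) and (7) give

$$\mathbb E_t[D_{t-1}^{-1}g_t^+]=k_tF_t+O(\omega).\tag{8}$$

For PSAM, $\sqrt{Q_j}$ lies within $o(1)$ of $[e^{-2\delta},e^{2\delta}]$ as $t\to\infty$. Together with (7), this gives (4).

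For SAM, $q_j$ is a bounded Lipschitz function of $x$ for each value of $b_{ij}$. By (6), its past values can be replaced by the current values $\cosh d_j(1\pm\tau_j)$ at cost $O(\omega)$. For large $t$, changing $z_j$ by $O(\omega)$ therefore gives (4) and preserves (8).

**Step 3: momentum.** Put $u_t=D_t^{-1}m_t$. Step 1 gives $D_t^{-1}D_{t-1}=I+O(\omega)$, so

$$u_t=D_{t-1}^{-1}g_t^++\frac{\beta_1}{1-\beta_1}(u_{t-1}-u_t)+O(\omega).$$

Insert this into $\Phi(x_{t+1})-\Phi(x_t)=-\eta_t\langle\nabla\Phi(x_t),u_t\rangle+O(\eta_t^2)$. Three series converge:

- The Taylor remainders are summable.
- The terms with $u_{t-1}-u_t$ converge by summation by parts, because $\eta_t\nabla\Phi(x_t)$ has bounded variation and tends to zero.
- The deviations of $D_{t-1}^{-1}g_t^+$ from its conditional mean contribute an $L^2$-bounded martingale.

Their tails form the $o(1)$ term, and (8) gives (5). □

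### A.2 Consequences of the averaged update

For PSAM and large $t$, (4) implies

$$|z_j\tanh d_j/\delta-1|\le9\delta,\qquad R\le2\delta h,\qquad\|\gamma\|_1\le\delta^2h,\qquad\tfrac12\delta h\le w_i-|r_i|\le2\delta h.\tag{9}$$

Define

$$(W,\Lambda)=(\|r\|_N+\delta h,\ 2)\quad\text{(PSAM)},\qquad(W,\Lambda)=(\|r\|_N+R_0,\ e^\rho)\quad\text{(SAM)}.$$

In both cases, $W$ is a function of $x$ with $W/h\in[1/K,K]$ and Lipschitz logarithm. For large $t$, it satisfies $W/3\le\|w\|_N\le\Lambda W$.

**Lemma A.1.** *Fix a test function $\Phi$ and $\kappa>0$. In the setting of Proposition 4.2, slow runs satisfy the following.*

1. *If $\langle\nabla\Phi,F_t\rangle\ge\kappa$ for all large $t$ with $\Phi(x_t)\ge\Phi_0$, then $\limsup\Phi(x_t)\le\Phi_0$. The level $\Phi_0$ may be random.*
2. *If $\langle\nabla\Phi,F_t\rangle\ge\kappa$ for all large $t$ with $x_t$ in a fixed compact set $\mathcal G$, then $x_t\notin\mathcal G$ infinitely often. Here $\Phi$ may be any smooth function.*
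3. *If $\Phi\ge0$, then $\operatorname{Av}k_t\langle\nabla\Phi,F_t\rangle\le K\omega$.*
4. *We have $\operatorname{Av}\mathbf 1\{W(x_t)/\sqrt{V_{t-1}}\notin[1/(2\Lambda),4]\}\le K\omega$.*

*Proof.* In item 1, (5) and $\sum\eta_t=\infty$ force infinitely many returns below $\Phi_0$. A late excursion starts within $O(\eta_t)$ of this level and, by (5), gains at most $o(1)$.

In item 2, cut $\Phi$ off outside a neighborhood of $\mathcal G$. If the run stayed in $\mathcal G$, then (5) would give $\Phi(x_t)\to-\infty$. Item 3 follows by dividing (5) by $\sum\eta_t$.

For item 4, use (6). Up to $O(\omega)+o(1)$, the ratio $V_{t-1}/W(x_t)^2$ is the geometric moving average of the bounded variables $w_{i_l}^2/W(x_l)^2$. Their conditional means eventually lie in $[1/9,\Lambda^2]$. The centered average obeys $Y_t=\beta_2Y_{t-1}+(1-\beta_2)X_t$, where the $X_t$ are bounded martingale differences. Thus

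$$(1-\beta_2)Y_{t-1}^2\le Y_{t-1}^2-Y_t^2+2\beta_2(1-\beta_2)Y_{t-1}X_t+K(1-\beta_2)^2 .$$

Multiply by $\eta_t$ and sum. The differences have bounded partial sums and the martingale converges, so $\operatorname{Av}Y_{t-1}^2\le K\omega$. Markov's inequality finishes the proof. □

## B Details for Section 5

We write $\Delta=\theta-\theta^\star$, $L=\|\Delta\|_1$ and $M=\|\Delta\|_2$. All drift estimates are for large $t$. Constants hidden in $\lesssim$ are absolute unless stated otherwise. They do not depend on the constant $C$ of the theorem, which is chosen last.

### B.1 Data and potentials

**Lemma B.1 (Typical data).** *There is an absolute $C_0$ such that, if $\lambda:=C_0\sqrt{\log n/N}\le1/100$, the following hold with probability at least $1-1/n$.*

- *(D1) $\big|\|Au\|_N^2-\|u\|_2^2\big|\le\frac12\|u\|_2^2+\lambda^2\|u\|_1^2$ for all $u$.*
- *(D2) For all $j\ne k$, the averages $\overline{a_ja_k}$, $\overline{\xi a_j}$ and $\overline{\operatorname{sgn}(\xi)a_j}$ are at most $\lambda$ in absolute value.*
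- *(D3) $\overline{|\xi|}\ge1/2$, $\|\xi\|_N\le2$, and $\#\{i:|\xi_i|\le u\}\le N(u+\lambda)$ for all $u\ge0$.*
- *(D4) $\|y\|_N\le2$ and $\|y\|_\infty\le C_0\sqrt{\log n}$. If $N\le n/C_0$, then $AA^\top\succeq nI/4$.*

*Proof.* With probability $1-e^{-\Omega(N)}$, we have $|\|Au\|_N^2-\|u\|_2^2|\le\|u\|_2^2/4$ for all $2k$-sparse $u$, where $k\asymp N/\log n$ (Baraniuk et al., 2008). Split a general $u$ into blocks of $k$ entries in decreasing order of magnitude. The block norms sum to at most $\|u\|_2+\|u\|_1/\sqrt k$. Expanding the quadratic form over pairs of blocks gives (D1).

The singular values of $A$ are at least $\sqrt n-O(\sqrt N+u)$ with probability $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). The other claims follow from sub-Gaussian and Bernstein tail bounds, a union bound, and the Dvoretzky–Kiefer–Wolfowitz inequality. □

We work on this event from now on. For a reference point $\theta^\circ=\theta(x^\circ)$, define

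$$\Phi^\circ=\sum_j\Phi_j,\qquad\Phi_j=\psi_j-\psi_j^\circ-\theta_j^\circ(x_j-x_j^\circ)=\int_{x_j^\circ}^{x_j}\alpha\cosh(u)\,(x_j-u)\,du .$$

Then $\nabla\Phi^\circ=\theta-\theta^\circ$, and

$$0\le\Phi_j\le|\theta_j-\theta_j^\circ|\,|x_j-x_j^\circ|,\qquad\Phi^\circ\le Kh,\qquad\psi_j\le4\Phi_j+3\psi_j^\circ.\tag{10}$$

For the last bound, if $|x_j-x_j^\circ|\ge1$, then $\Phi_j\ge\psi_j\int_0^1ue^{-u}du\ge\psi_j/4$. Otherwise $\psi_j\le3\psi_j^\circ$. By (10), $\log(1+\Phi^\circ/B)$ is a test function for each $B>0$.

For PSAM and any vector $u$, we have $\bar w\langle u,z\odot e\rangle=\overline{r^+\langle a,z\odot u\rangle}$. Cauchy–Schwarz, (4) and (D1) therefore give

$$\bar w\langle u,F\rangle\ge\overline{r^+\langle a,u\rangle}+\bar w\sum_jz_j\tau_ju_j-6\delta\|w\|_N\big(\|u\|_2+\lambda\|u\|_1\big).\tag{11}$$

We will also use $\theta_j\tanh x_j\ge|\theta_j|-\alpha$ and $L-\sqrt s\le h\le L+2\sqrt s$.

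### B.2 Proof of Theorem 5.1

The hypotheses give $1/n\le\lambda\le C_0\delta/C$ and $\delta\sqrt s\le1/C$. Put $U=M+\delta L$.

**Step 1: scales.** By (D2) and (D3), $\overline{|r|}\ge-\overline{\operatorname{sgn}(\xi)r}\ge1/2-\lambda L$. By (D1) and (D3),

$$M/2-\lambda L-2\le\|r\|_N\le2(M+\lambda L)+2.$$

With (9), these give

$$\tfrac14(1+\delta L)\le\bar w\le\|w\|_N\lesssim1+U,\qquad W\asymp1+U,\qquad R\le4\bar w.\tag{12}$$

**Step 2: drift toward the target.** Since the sign function is monotone, $\sigma_i\langle a_i,\Delta\rangle\ge-\operatorname{sgn}(\xi_i)\langle a_i,\Delta\rangle$. Expanding $r^+$ by (2) and using (D1), (D2) and (9),

$$\overline{r^+\langle a,\Delta\rangle}\ge\tfrac12M^2-\lambda^2L^2-\lambda L(1+R)-2\delta^2h(M+\lambda L).$$

Treating $S$ and its complement separately, (9) gives

$$\sum_jz_j\tau_j\Delta_j\ge0.9\,\delta\big(\|\Delta_{S^c}\|_1-1/n\big)-1.1\,\delta\|\Delta_S\|_1\ge\delta\big(0.9L-2\sqrt sM-\delta\big).$$

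By (12), the negative terms in the first display and the last term of (11), with $u=\Delta$, total at most $O(\delta M^2+\bar w\delta M+\bar w\lambda L)$. Hence

$$\bar w\langle\Delta,F\rangle\ge\tfrac14M^2+\bar w\delta\big(\tfrac12L-O(\sqrt sM)-\delta\big).$$

Now use both bounds on $\bar w$ in (12), Young's inequality and $\delta\sqrt s\le1/C$. For an absolute constant $C_1$, we obtain

$$\bar w\langle\Delta,F\rangle\ge C_1^{-1}(U^2+\delta L)-C_1s\delta^2.\tag{13}$$

**Step 3: confinement.** Let $\Phi^\star$ be the potential with reference $\theta^\star$.

If $L\ge2C_1^2s\delta$, then (12) and (13) give $\langle\Delta,F\rangle\gtrsim(U^2+\delta L)/(1+U)\ge\delta L$. Since $\Phi^\star\le Kh$, the quantity $\langle\nabla\log(1+\Phi^\star),F\rangle$ is then bounded below by a positive constant.

If $L<2C_1^2s\delta$, then $\|x\|_\infty\lesssim\log n$, and (10) gives $\Phi^\star\lesssim s\delta\log n$. Lemma A.1(1) therefore yields

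$$\limsup_t\Phi^\star(x_t)\lesssim s\delta\log n.\tag{14}$$

**Step 4: part (a).** By (10) and (14), the run eventually stays in a fixed compact set. We may thus apply Lemma A.1(3) to a cutoff of $\Phi^\star$. Write

$$k_t\langle\Delta,F\rangle=\frac{W}{\sqrt{V_{t-1}}}\cdot\frac{\bar w\langle\Delta,F\rangle}{W}.$$

Combining (12), (13) and Lemma A.1(4) gives $\operatorname{Av}M^2/(1+M)\lesssim s\delta^2$ for small $\omega$. The function $u^2/(1+u)$ is convex and increasing, so Jensen's inequality gives $\operatorname{Av}M\lesssim\sqrt s\,\delta$.

**Step 5: part (b).** Now $\delta s^{3/2}\log n\le1/C$. By (10) and (14), eventually

$$h\lesssim\sqrt s,\qquad M\lesssim1,\qquad\tfrac14\le\bar w\lesssim1,\qquad\|\Delta_{S^c}\|_1\le\Phi^\star+1/n\lesssim s\delta\log n .$$

We have $\sigma_i=-\operatorname{sgn}\xi_i$ unless $|\xi_i|\le L$. Thus $|\overline{\sigma a_j}|\le3\lambda+2L$ by (D2) and (D3). Since $\bar we_j=\overline{r^+a_j}$, equation (2) gives

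$$|\bar we_j-\Delta_j|\le\lambda L+\lambda+R(3\lambda+2L)+\delta^2h\lesssim\lambda+\delta\sqrt s\,(L+\delta).$$

Let $B=\limsup_t\|\Delta\|_\infty$, which is finite. Eventually $L\le sB+O(s\delta\log n)$, so

$$|\bar we_j-\Delta_j|\lesssim(B+\delta)/C.\tag{15}$$

Also $|\bar w\tau_j|\lesssim\delta$. Hence there is an absolute $C_2$ such that $\operatorname{sgn}(\Delta_j)F_j\gtrsim\delta$ whenever $|\Delta_j|\ge B/2+C_2\delta$. Lemma A.1(1), applied to the functions $\pm x_j$, gives $B\le B/2+C_2\delta$. Therefore $B\le2C_2\delta$.

The left side of (15) is now eventually at most $\delta/10$. For $j\notin S$ with $|x_j|\ge1$, both $\Delta_j$ and $\tau_j$ have the sign of $x_j$, and $\bar w|\tau_j|\ge\delta/6$. Thus $\operatorname{sgn}(x_j)F_j\gtrsim\delta$, and the same lemma gives $\limsup|x_j|\le1$.

It follows that $\limsup|\theta_j|\le2\alpha$ off $S$, and that $\limsup\mathcal R\le sB^2+4n\alpha^2\lesssim s\delta^2$. □

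### B.3 Proof of Theorem 5.2

We show that every accurate predictor is pulled toward an interpolant of small $\ell_1$ norm. Put

$$\nu=\min\Big\{\frac1{10},\frac{\varepsilon}{7p}\Big\},\qquad\chi=\sqrt{2\log(n/N)},\qquad L_0=\sqrt N/\chi .$$

In this subsection, $o(\cdot)$ refers to $N\to\infty$ and is uniform in $\rho$ and $x$.

**Lemma B.2.** *With probability tending to one, both of the following hold.*

1. *Some $\Delta^\circ$ has $A\Delta^\circ=\xi$, $\|\Delta^\circ\|_2\le1$ and $L^\circ:=\|\Delta^\circ\|_1\le(1+o(1))L_0/(1-2\nu)$.*
2. *Whenever $M^2\le N^{-\varepsilon}$, we have $L\ge(1-o(1)-\|r\|_N)L_0/(1-3\nu)$.*

*Proof.* Condition on $\xi$ and put $u=\xi/\|\xi\|_2$. With probability tending to one, $\|\xi\|_2=(1+o(1))\sqrt N$ and $\|u\|_\infty\le N^{-1/3}$.

*Item 1.* Let $\vartheta=(1-2\nu)\chi$. Tilt the uniform law on $\{\pm1\}^N$ by $e^{\vartheta\langle a,u\rangle}$. The normalizing constant is $\prod_i\cosh(\vartheta u_i)=(1+o(1))e^{\vartheta^2/2}$. The tilted law is a product law with covariance at most $I$. Its mean $\tanh(\vartheta u)$ is within $o(1)$ of $\vartheta u$ in Euclidean norm.

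By Chebyshev's inequality, the event $E=\{\langle a,u\rangle\le\vartheta+\nu\chi\}$ has tilted probability $1-o(1)$. By Cauchy–Schwarz, conditioning on $E$ moves the mean by $o(1)$.

Accept each column $a$ of $A$ independently with probability

$$\mathbf 1_E\exp\big(\vartheta\langle a,u\rangle-\vartheta(\vartheta+\nu\chi)\big).$$

The accepted columns are independent samples of the conditioned tilted law. The acceptance rate is

$$(1+o(1))e^{-\vartheta^2/2-\nu\vartheta\chi}\ge e^{-(1-\nu)^2\chi^2/2}\ge(N/n)^{1-\nu}.$$

Their number $k$ therefore satisfies $N/k=o(1)$ in probability, and their average is $\vartheta u+o(1)$ in probability.

Give each accepted column the coefficient $\|\xi\|_2/(\vartheta k)$. This vector has $\ell_1$ norm $\|\xi\|_2/\vartheta$ and Euclidean norm $o(1)$. It fits $\xi$ up to an error of Euclidean norm $o(L_0)$. By (D4), the minimum-norm correction has Euclidean norm $o(L_0/\sqrt n)$, hence $\ell_1$ norm $o(L_0)$.

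*Item 2.* Let $u'=(|A^\top u|-(1-3\nu)\chi)_+$ coordinatewise. Integrating Hoeffding's inequality gives

$$\mathbb E\|u'\|_2^2\le4ne^{-(1-3\nu)^2\chi^2/2}\le4N^{1+6\varepsilon/7}.$$

Hence $N^{-\varepsilon/2}\|u'\|_2=o(\sqrt N)$ in probability. The claim follows from

$$\|\xi\|_2=\langle u,A\Delta-r\rangle\le(1-3\nu)\chi L+\|u'\|_2M+\sqrt N\|r\|_N.\qquad\square$$

Let $\mathcal G=\{\mathcal R\le N^{-\varepsilon}\}$, a compact set, and let $\theta^\circ=\theta^\star+\Delta^\circ$. On $\mathcal G$, apply (11) with $u=\theta-\theta^\circ$, so that $Au=r$. We have

$$\overline{r^+r}\ge\|r\|_N^2,\qquad\|w\|_N\le\|r\|_N+4\bar w,\qquad G:=\|u\|_2+\lambda\|u\|_1=o(L+L_0).$$

Since $\delta=o(1)$ and $\sqrt s=o(L_0)$, (9) gives $\sum_jz_j\tau_ju_j\ge\delta(L-L^\circ-o(L+L_0))$. By Young's inequality,

$$\bar w\langle u,F\rangle\ge\tfrac12\|r\|_N^2-18\delta^2G^2+\bar w\delta\big(L-L^\circ-o(L+L_0)\big).\tag{16}$$

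**Case $L-L^\circ\ge\nu L_0/2$.** Since $L^\circ\le2L_0$, we have $L-L^\circ\ge\nu(L+L_0)/7$. Also $\bar w\ge\delta h/2\gtrsim\nu\delta(L+L_0)$. The right side of (16) is therefore $\gtrsim\nu^2\delta^2L_0^2$.

**Case $L-L^\circ<\nu L_0/2$.** Lemma B.2 gives $L-L^\circ\ge(\nu-2\|r\|_N-o(1))L_0$, so $\|r\|_N\ge\nu/5$. Also $L\le3L_0$ and $\bar w\le\|r\|_N+O(\delta L_0)$. Because $n\ge N^2$, the hypothesis on $\rho$ gives $\delta L_0\le1/C$. For large $C$, the right side of (16) is at least $\|r\|_N^2/4\ge\nu^2/100$.

Since $\bar w$ is bounded on $\mathcal G$, the quantity $\langle\nabla\Phi^\circ,F\rangle$ has a positive lower bound there. Lemma A.1(2) completes the proof. □

### B.4 Proof of Theorem 5.3

Hidden constants may now depend on $\varepsilon$. Let $\mathcal G=\{\mathcal R\le1-\varepsilon\}$, a compact set, and put $\rho'=\min\{\rho,\sqrt s\}$.

**Step 1: the update shrinks every coordinate.** Write $F=e+\zeta$. Then $\zeta_j$ is affine in $z_j$. For $\tau_j\ge0$, its values at the two endpoints allowed by (4) are

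$$\frac{\tau_j(1-e_j)}{1+\tau_j}\qquad\text{and}\qquad\frac{\tau_j(1+e_j)}{1-\tau_j}.$$

The case $\tau_j<0$ is symmetric. Thus $\zeta_jx_j\ge0$, and

$$\tfrac12|\tau_j|(1-|e_j|)\le|\zeta_j|\le\frac{2|\tau_j|}{1-|\tau_j|},\qquad|\tau_j|\le\frac{\rho|\theta_j|}{\|\psi\|_2}.\tag{17}$$

Define

$$Z=\overline{w|r|}/\bar w+\tfrac12\sum_j|\zeta_j\theta_j|\ \ge0 .$$

**Step 2: accurate predictors have many large coordinates.** On $\mathcal G$, we have $\|\theta\|_2\le2$ and $\langle\theta,\theta^\star\rangle\ge\varepsilon/2$. In particular, $\varepsilon/2\le\|\psi\|_2\le3$. Let

$$J=\{j\in S:|\theta_j|\ge\varepsilon/(4\sqrt s)\}.$$

Then $\varepsilon/2\le\varepsilon/4+2\sqrt{|J|/s}$, so $|J|\ge\varepsilon^2s/64$. For $j\in J$, we have $|\tanh x_j|\ge1/2$ and $\min\{d_j,1\}\gtrsim\rho'/\sqrt s$. Hence $|\tau_j\theta_j|\gtrsim\rho'/s$ on $J$, and $R_0\gtrsim\rho'$.

Call $w'\in\mathbb R^N$ *spread* if $0<w'_i\le w_i$ and $w'_i\le6\bar w'$ for all $i$. We claim that, on $\mathcal G$, every spread vector satisfies

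$$\bar wZ\gtrsim\overline{w|r|}+\rho'\bar w'.\tag{18}$$

Put $e'_j=\overline{w'b_j}/\bar w'$, and let $e'_S$ be its restriction to $S$. By Cauchy–Schwarz and (D1),

$$\|e'_S\|_2^2\le\sqrt6\,\|Ae'_S\|_N\le\sqrt{9+6\lambda^2s}\;\|e'_S\|_2 .$$

So at most $36+24\lambda^2s\le|J|/2$ indices in $S$ have $|e'_j|>1/2$. The other indices of $J$ satisfy

$$\bar w(1-|e_j|)\ge\bar w'(1-|e'_j|)\ge\bar w'/2 .$$

Summing the lower bound in (17) over them proves (18).

**Step 3: at most one coordinate obstructs shrinkage.** Let $I_j=\{i:b_{ij}=\operatorname{sgn}x_j\}$. By (2),

$$w_i=|r_i|+R_0+2\sum_j|\gamma_j|\,\mathbf 1\{i\in I_j\}.$$

For $j\ne k$, membership of $i$ in $I_j\triangle I_k$ is determined by $a_{ij}a_{ik}$. So (D2) gives $|I_j\triangle I_k|\ge N/3$, and at most one index $j_0$ has $|I_{j_0}|<N/6$.

Write $w=|r|+w'+w''$, where $w''$ is the term of $j_0$, or zero if there is no such index. Then $w'$ is spread. Call a point of $\mathcal G$ *exceptional* if $\bar w''\ge3\bar w/4$.

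At a nonexceptional point, $\overline{|r|}+\bar w'\ge\bar w/4$. Since $w_i\ge R_0\gtrsim\rho'$, (18) gives

$$Z\ge12\kappa,\qquad\kappa:=\rho'/C_3,\tag{19}$$

for a constant $C_3=C_3(\varepsilon)$.

At an exceptional point, $I_{j_0}$ carries at least three quarters of the weight, so $\operatorname{sgn}(x_{j_0})e_{j_0}\ge1/2$. Also $\bar w''\ge3\bar w'$, which gives $|\gamma_{j_0}|\ge3|\gamma_j|$ for all $j\ne j_0$.

At any given point, $|\gamma_j|$ is the same increasing function of $|x_j|$ for every $j$, and $\gamma\ne0$ on $\mathcal G$. Thus $|x_{j_0}|-\max_{j\ne j_0}|x_j|$ is positive on the compact set $\{x\in\mathcal G:|\gamma_{j_0}|\ge3\max_{j\ne j_0}|\gamma_j|\}$. It is therefore bounded below by a positive constant there.

Let

$$\Psi(x)=B^{-1}\log\sum_j\cosh(Bx_j).$$

Its gradient has $\ell_1$ norm at most $1$, and $\partial_j\Psi$ has the sign of $x_j$. For large $B$, at every exceptional point, this gradient is within $\ell_1$-distance $1/4$ of the signed $j_0$-th unit vector. Since $\langle\nabla\Psi,\zeta\rangle\ge0$,

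$$\langle\nabla\Psi,F\rangle\ge-1\ \text{ everywhere},\qquad\langle\nabla\Psi,F\rangle\ge\tfrac14\ \text{ at exceptional points}.\tag{20}$$

**Step 4: a reference point.** We find $\theta^\circ$ such that

$$\langle\theta-\theta^\circ,F\rangle\ge Z-\kappa\qquad\text{on }\mathcal G.\tag{21}$$

If $\kappa\ge\|y\|_\infty$, take $\theta^\circ=0$. This works because $\langle\theta,e\rangle=\overline{w(|r|+\sigma y)}/\bar w$.

Otherwise $\rho'\lesssim\sqrt{\log n}$ by (D4), and $s\ge C\log n$ forces $\rho=\rho'$. Take the minimum-norm solution of $A\theta^\circ=y$. By (D4), $\|\theta^\circ\|_2\le4\sqrt{N/n}$. Moreover, $\langle\theta-\theta^\circ,e\rangle=\overline{w|r|}/\bar w$.

Coordinates with $|\theta_j|\ge2|\theta_j^\circ|$ satisfy $\zeta_j(\theta_j-\theta_j^\circ)\ge|\zeta_j\theta_j|/2$. For the others, (17) gives $|\tau_j|\lesssim\rho|\theta_j^\circ|$. This makes $|\tau_j|\le1/2$, because $N\log n\le n/C$. Over these coordinates,

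$$\sum|\zeta_j\theta_j^\circ|\lesssim\rho\|\theta^\circ\|_2^2\lesssim\rho N/n,$$

so the sum is at most $\kappa$ for large $C$. This proves (21).

**Step 5: part (a).** Put $\Phi=\Phi^\circ+8\kappa\Psi$. By (19)–(21), $\langle\nabla\Phi,F\rangle$ is at least $12\kappa-\kappa-8\kappa$ at nonexceptional points of $\mathcal G$. At exceptional points, it is at least $-\kappa+2\kappa$. By Lemma A.1(2), the run is outside $\mathcal G$ infinitely often.

**Step 6: part (b).** Now let $\theta^\circ$ be the minimum-norm interpolant, whatever the value of $\rho$. By (17) and $|\tau_j|\le\tanh\rho$, we have $\|\zeta\|_2\le2\rho e^{2\rho}$ everywhere.

The constant vector $w'=R_0$ is spread. On $\mathcal G$, (18) and $R_0\gtrsim\rho'$ therefore give

$$\bar wZ\gtrsim\|r\|_N^2+\rho'R_0\gtrsim\rho'W .$$

Since $\bar w\le e^\rho W$, there is $C_4=C_4(\varepsilon)$ such that, at every point,

$$k_t\langle\theta-\theta^\circ,F\rangle\ge\frac{W}{\sqrt{V_{t-1}}}\Big(\frac{\rho'}{C_4}\mathbf 1_{\mathcal G}-8\rho e^{3\rho}\sqrt{N/n}\Big).$$

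Use the test function $B'\log(1+\Phi^\circ/B')$, with $B'=1+\max_{\mathcal G}\Phi^\circ$. Its gradient is $\theta-\theta^\circ$ times a factor in $(0,1]$ that is at least $1/2$ on $\mathcal G$. Items 3 and 4 of Lemma A.1 give

$$\rho'e^{-\rho}\operatorname{Av}\mathbf 1_{\mathcal G}(x_t)\lesssim\rho e^{3\rho}\sqrt{N/n}+K\omega .$$

Since $\rho/\rho'\le e^\rho$, part (b) follows for small $\omega$. □
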